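# Exact Meta-Optimization of First-Order Circuit Lagrangians for Unimodal and Multimodal Neural Network Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mjolsness and Miranker asked which cost of movement makes an analog relaxation network fastest when no one- or two-neuron subcircuit may have a time constant below $\tau$. They placed Hopfield/Grossberg dynamics within a factor of two of the worst-case optimum for negative semi-definite connection matrices, and left indefinite matrices open. We solve their problem exactly, for first-order neurons and symmetric connections. The class of matrices must meet one condition, which holds for every spectral-norm ball and every bounded class without self-excitation. A single cost term $K^*$, a Bregman divergence, (1) is fastest in every mode at every fixed point of every objective in the class, multimodal ones included; (2) attains the worst-case optimum for their class; and (3) gives each neuron the greatest possible speed at every state, when the constraint is imposed at every state.

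Under this stronger constraint, and for bounded sigmoids, we also treat whole trajectories. Over spectral classes of connection matrices, $K^*$ has the best worst-case error at every finite time in the unimodal case, and the best worst-case settling bound in the multimodal case. On each network whose connection spectrum ensures convexity, it achieves by time $S+\tau$ at least half the decrease that any schedule of admissible neuron updates achieves by time $S$. On each excitatory network started with all neurons rising, no such schedule is ever ahead of it.

## 1 INTRODUCTION

The objective function $E$ of a relaxation network determines where the network may stop, but not how it gets there. The usual choice of motion is Hopfield/Grossberg dynamics [Hop84, Gro88]. Mjolsness and Miranker [MM98] turned this choice into an optimization problem. They derive the motion from a Lagrangian containing a cost of movement $K$, forbid small subcircuits to be faster than the hardware, and ask which $K$ minimizes the slowest time constant of the whole network. Their Theorem 1 states that the Hopfield/Grossberg term is within a factor of two of the best. It assumes a negative semi-definite connection matrix, so that $E$ has a single minimum, and their section 3.2 singles out the removal of this assumption as an important open question.

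Here we remove the assumption and the factor of two, and we replace the worst case by a comparison at each fixed point. The optimal term differs from the Hopfield/Grossberg term. At a minimum whose neurons are saturated, its advantage approaches one plus the product of the neural gain and the bound on the connection strength.

The dynamics selected by our solution is known. It is the proximal gradient flow [AA15, HMJ21], whose descent properties are studied in [GDB24] and whose reading as a firing-rate network is surveyed in [MBKM26]. It is related to the concave-convex procedure [YR03], and Niu [Niu26] shows how the concave-convex splitting changes the metric and the rate of descent of the corresponding flow. Bregman divergences appear as kinetic energies in [WWJ16]. Contraction rates of Hopfield and firing-rate networks with indefinite symmetric weights are computed in [CGD+23], and exact worst-case rates of the discrete proximal gradient method in [THG18]. These results on rates concern a given dynamics or family of dynamics. Closer to our question, Muehlebach and Jordan [MJ20] bound the worst-case local rate of all gradient-based flows of a given order under a normalization of time; at first order they obtain the reciprocal of the condition number. Our contribution is that, under the circuit constraint, one nonlinear law is optimal against all others state by state and mode by mode, together with the consequences for trajectories.

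### 1.1 Cost and Functionality

In [MM98] the functionality of a run is the decrease in $E$, and its cost on fixed hardware is the elapsed time. Time constants serve there as a tractable substitute, but they describe only the end of a run. We first optimize the time constants, and then return to the decrease obtained in a finite time.

### 1.2 Outline

Section 2 states the problem and introduces $K^*$. Section 3.1 solves the problem (Theorem 1), for any class of symmetric matrices satisfying condition (5). The remaining results assume a bounded sigmoid. Section 3.2 finds exact worst-case values for whole trajectories (Theorem 2). Section 3.3 compares trajectories on individual convex or excitatory networks, against competitors that may clamp and release neurons at will (Theorem 3). Section 4 summarizes the results and their limits.

## 2 LAGRANGIANS AND CIRCUIT CONSTRAINTS

### 2.1 Cost and Functionality Terms

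Let the transfer function $g$ be a $C^2$ map of $\mathbb R$ onto an open interval $V$, with $g'>0$ and maximal gain $g_0=\max g'$. Define the potential by $\phi'=g^{-1}$. Then $\phi''$ has minimum $d=1/g_0$, attained at some $v^\circ\in V$. For $N\ge2$ neurons, a symmetric matrix $T$ and an input $\mathbf h\in\mathbb R^N$, the objective and the force are

$$E[\mathbf v]=-\tfrac12\mathbf v^{\mathsf T}T\mathbf v-\mathbf h\cdot\mathbf v+\sum_i\phi(v_i),\qquad w_i=-E_{,i}.\tag{1}$$

We write $s$ for time. The Lagrangians of [MM98] have the form

$$L=\sum_iK[\dot v_i,v_i]+\sum_iE_{,i}\dot v_i.\tag{2}$$

Their greedy variation, which is the variation with respect to $\dot{\mathbf v}$, gives $K_{,\dot v}[\dot v_i,v_i]=w_i$. We solve this for the velocity:

$$\dot v_i=\tilde K[w_i,v_i],\qquad \tilde K[0,v]=0,\qquad \tilde K_{,w}\ge0.\tag{3}$$

The last two conditions are (51) of [MM98], and $\tilde K$ is $C^1$ on $\mathbb R\times V$. We allow $K$ to be a barrier, defined only on an interval of velocities. The Jacobian of (3) is

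$$A=\operatorname{diag}(\tilde K_{,w})\big(T-\operatorname{diag}\phi''(v_i)\big)+\operatorname{diag}(\tilde K_{,v}).\tag{4}$$

### 2.2 The Meta-Optimization Problem

One $K$ must serve a class $\mathcal T$ of symmetric matrices. Let $-t$ and $t_+$ be the infimum and supremum of the eigenvalues of their $1\times1$ and $2\times2$ principal submatrices. We assume throughout that

$$0\le t<\infty,\qquad t_+\le t+2d.\tag{5}$$

This holds for the *spectral classes*

$$\mathcal T(t,t_+)=\{T:-tI\preceq T\preceq t_+I\},\qquad t\ge0,\quad 0\le t_+\le t+2d.$$

These include the class $\mathcal T(t,0)$ of [MM98] and every ball $\mathcal T(t,t)$. Condition (5) also holds for every bounded class with $T_{ii}\le0$, since the submatrices then have nonpositive trace. In particular $\mathcal T$ may be a single matrix with zero diagonal.

Write $\tau$ for the hardware time constant $\tau_{\rm fast}$. The circuit constraint is

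$$\text{every $1\times1$ or $2\times2$ principal submatrix $\hat A$ of $A$ has spectral radius}\le1/\tau.\tag{6}$$

We call $K$ *admissible* if (6) holds whenever $\mathbf w=0$, for all $T\in\mathcal T$ and all $\mathbf h$. This notion is invariant under reparameterization of the neurons. We call $K$ *uniformly admissible* if (6) holds at every state $\mathbf v$, for all $T\in\mathcal T$ and all $\mathbf h$. This stronger notion refers to the output coordinates $\mathbf v$. Below, a fixed point always means a point with $\mathbf w=0$. The problem is

$$\begin{aligned}&\text{Maximize}&&\mathcal M(K)=\inf_{T\in\mathcal T}\ \inf_{\mathbf h,\,\mathbf v:\ \mathbf w=0}\ \min_k|\lambda_k(A)|\\&\text{w.r.t.}&&K,\\&\text{subject to}&&K\text{ admissible.}\end{aligned}\tag{7}$$

On $\mathcal T(t,0)$, the approximate solution of [MM98] is

$$K_H=\tfrac12\tau_H\,\phi''(v)\,\dot v^2,\qquad\tau_H=2\tau(1+tg_0).$$

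That paper writes its constraint and objective with matrix 2-norms, which it identifies with eigenvalues. We use eigenvalues, and we also solve the singular-value version. Both versions are solved whether the extrema are taken over fixed points or over all states.

### 2.3 A Bregman Cost Term

Put $\psi(v)=\phi(v)+\frac t2v^2$ and $\ell=d+t$. Then $\psi''\ge\ell$, and $\psi'$ has an increasing inverse $p:\mathbb R\to V$. For $v+\tau\dot v\in V$ define

$$K^*[\dot v,v]=\frac1\tau\Big(\psi(v+\tau\dot v)-\psi(v)-\tau\dot v\,\psi'(v)\Big).\tag{8}$$

Its greedy variation is $\psi'(v+\tau\dot v)-\psi'(v)=w$, so that

$$\tilde K^*[w,v]=\delta[w,v]/\tau,\qquad\delta[w,v]=p(\psi'(v)+w)-v.\tag{9}$$

Writing $\delta_i(\mathbf v)=\delta[w_i,v_i]$, and applying $p$ componentwise, the network equations are

$$\tau\dot{\mathbf v}=\boldsymbol\delta(\mathbf v)=-\mathbf v+p\big((T+tI)\mathbf v+\mathbf h\big).\tag{10}$$

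Since $w=\psi'(v+\delta)-\psi'(v)$, the numbers $w$ and $\delta$ have the same sign, and

$$w\delta\ge\ell\delta^2.\tag{11}$$

The residual

$$G(\mathbf v)=\sum_iw_i\delta_i\tag{12}$$

is therefore nonnegative and vanishes exactly at the critical points of $E$. Along (10) we have $\tau\dot E=-G$.

## 3 CIRCUIT DYNAMICS

### 3.1 Meta-Optimization of $K$

#### 3.1.1 Solution of an Auxiliary Problem

Fix $(w,v)$. Give every neuron the output $v$, and choose $\mathbf h$ so that every force equals $w$. If $\theta$ is an eigenvalue of a principal submatrix of $T$, then $\tilde K_{,w}(\theta-\phi'')+\tilde K_{,v}$ is an eigenvalue of the corresponding $\hat A$. Applying (6) and letting $\theta\to-t$ gives

$$\psi''(v)\,\tilde K_{,w}[w,v]-\tilde K_{,v}[w,v]\le1/\tau.\tag{13}$$

This holds at $w=0$ if $K$ is admissible, and for all $w$ if $K$ is uniformly admissible. Because $\tilde K_{,v}[0,v]=0$, the first case yields

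$$\tilde K_{,w}[0,v]\le\frac1{\tau\psi''(v)}=\tilde K^*_{,w}[0,v].\tag{14}$$

In the second case we consider the auxiliary problem of maximizing $|\tilde K[w,v]|$ at one given point, subject only to (3) and (13). Let $v'=v+\delta[w,v]$, and for $x$ between $v$ and $v'$ put

$$f(x)=\tilde K[\psi'(v')-\psi'(x),\,x].$$

This is the velocity of a lone neuron with self-connection $-t$ and fixed point $v'$. We have $f(v)=\tilde K[w,v]$ and $f(v')=0$, and (13) says that $f'\ge-1/\tau$. Integration gives $\tilde K\le\delta/\tau$ when $w>0$, and $\tilde K\ge\delta/\tau$ when $w<0$. By (3), $w\tilde K\ge0$. This proves the following.

**Lemma 1.** Every admissible $K$ satisfies (14). Every uniformly admissible $K$ satisfies

$$\tilde K[w,v]=\pi[w,v]\,\tilde K^*[w,v]\quad\text{with}\quad0\le\pi\le1.\tag{15}$$

#### 3.1.2 Exact Solution of the Meta-Optimization Problem

Lemma 1 used only states in which all neurons agree. We now check that $K^*$ obeys the constraint at all states. Differentiating (10),

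$$\tau A^*=-I+P(T+tI),\qquad P=\operatorname{diag}\big(1/\psi''(v_i+\delta_i)\big),\qquad0\prec P\preceq I/\ell.\tag{16}$$

Let $\hat T$ and $\hat P$ be principal submatrices of order one or two. By (5), $0\preceq\hat T+tI\preceq2\ell I$. The matrix $\tau\hat A^*$ is similar to $-I+\hat P^{1/2}(\hat T+tI)\hat P^{1/2}$, so its eigenvalues lie in $[-1,1]$. Hence $K^*$ is uniformly admissible.

Next we compare modes at a fixed point. There $-A=MH$, where $H=\nabla^2E$ and $M=\operatorname{diag}\tilde K_{,w}[0,v_i]$. By (14), $0\preceq M\preceq M^*$, where $M^*$ is the same matrix for $K^*$. Thus $R=M^{1/2}(M^*)^{-1/2}$ is a contraction. The eigenvalues of $MH$ are those of

$$M^{1/2}HM^{1/2}=R\,\big((M^*)^{1/2}H(M^*)^{1/2}\big)R^{\mathsf T}.$$

Ostrowski's theorem states that, for symmetric $B$ and square $R$, the ordered eigenvalues satisfy $\lambda_k(RBR^{\mathsf T})=\theta_k\lambda_k(B)$, with $\theta_k$ between the extreme eigenvalues of $RR^{\mathsf T}$ ([HJ13], Theorem 4.5.9; singular $R$ follows by continuity). Therefore

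$$\lambda_k(-A)=\theta_k\,\lambda_k(-A^*),\qquad0\le\theta_k\le1,\qquad k=1,\dots,N.\tag{17}$$

No assumption on the signs of the eigenvalues of $T$ or $H$ was needed.

Now take a spectral class with $t_+<d$, and define

$$\kappa=\frac{d+t}{d-t_+}=\frac{1+tg_0}{1-t_+g_0}.\tag{18}$$

Choose $T=t_+I$ and place the fixed point at $(v^\circ,\dots,v^\circ)$. Then $H=(d-t_+)I$, and (14) gives $\mathcal M(K)\le1/(\kappa\tau)$ for every admissible $K$. Conversely, at every state the eigenvalues of (16) are at most $-1+(t+t_+)/\ell=-1/\kappa$. So $K^*$ attains the bound.

It remains to treat the singular-value version. Its constraint is $\|\hat A\|_2\le1/\tau$, and its objective is the smallest singular value of $A$. This constraint is stronger and this objective is no larger, so $1/(\kappa\tau)$ is still an upper bound. To attain it, put

$$c=\frac{t-t_+}2,\qquad r=\frac{t+t_+}2,\qquad\tau_c=\tau\,\frac{d+t}{d+c}.$$

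Note that $d+c>r\ge0$ and $\|T+cI\|_2\le r$. Let $K_c$ be (8) with $(t,\tau)$ replaced by $(c,\tau_c)$. As in (16), its Jacobian satisfies $\tau_cA=-I+P_c(T+cI)$ with $\|P_c\|_2\le1/(d+c)$. At every state, all singular values of $A$ therefore lie in

$$\frac1{\tau_c}\Big[1-\frac r{d+c},\ 1+\frac r{d+c}\Big]=\Big[\frac1{\kappa\tau},\ \frac1\tau\Big].$$

Submatrices have no larger norm, so the constraint holds as well.

Lemma 1 and equations (16)–(18) together give our main result.

**Theorem 1.** Let $\mathcal T$ be any class of symmetric matrices satisfying (5), and let $K^*$ be given by (8).

(a) $K^*$ is uniformly admissible. At every state of every network in the class, it moves each neuron at least as fast, and decreases $E$ at least as fast, as any uniformly admissible $K$. It is the only uniformly admissible cost term with this property, up to an added function of $v$.

(b) At every fixed point of every network in the class, every admissible $K$ satisfies (17). Thus $K^*$ simultaneously maximizes all $N$ decay rates at each nondegenerate local minimum, and all escape rates at each saddle point.

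(c) On $\mathcal T(t,t_+)$ with $t_+g_0<1$, the maximum in (7) is exactly

$$\frac1{\kappa\tau}=\frac{1-t_+g_0}{\tau\,(1+tg_0)},$$

and $K^*$ attains it. The same holds if both the constraint and the infimum range over all states. With singular values in place of eigenvalues, the maximum is unchanged in either case and is attained by $K_c$.

#### 3.1.3 Notes on the Solution

*Multimodal classes.* On a spectral class with $t_+g_0\ge1$, the choice $T=dI$ gives a fixed point with $A=0$. Hence $\mathcal M(K)=0$ for every $K$, and the worst case cannot rank cost terms. Part (b) ranks them on every network.

*Hopfield/Grossberg dynamics.* At a fixed point $K_H$ has $-\tau_HA=I-\operatorname{diag}(g'(u_i))T$, where $u_i=\phi'(v_i)$. It follows from (5) and (14) that $K_H$ is admissible exactly when $\tau_H\ge\tau(1+tg_0)$. With equality, which is half the value used in [MM98], it attains the maximum in (7) on the classes of part (c). On individual networks it can be far from optimal, since its factors in (17) satisfy

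$$\theta_k\le\max_i\frac{1+tg'(u_i)}{1+tg_0}.$$

As the neurons saturate, $K^*$ becomes faster in every mode by a factor approaching $1+tg_0$, or more if $\tau_H$ is larger.

*Singular values.* The factor-two statement for $K_H$ needs the eigenvalue reading. Let $V$ be bounded and $k=tg_0>0$. Take two neurons with gains $g_0$ and nearly $0$, and $T=-t\xi\xi^{\mathsf T}$ with $\xi=(1,\sqrt{k+1})/\sqrt{k+2}$. In the limit, $-\tau_HA$ has determinant $(2k+2)/(k+2)$ and an entry $k\sqrt{k+1}/(k+2)$. Its smallest singular value is therefore at most $2\sqrt{k+1}/k$. So $K_H$ misses the singular-value optimum by a factor of at least $k/(2\sqrt{k+1})$.

*Quadratic cost terms.* The term $\frac\tau2(\phi''(v)+t)\dot v^2$ has the same Jacobian as $K^*$ at fixed points, and it needs no barrier. It is thus admissible, satisfies (b), and solves (7). When $V$ is bounded, (15) bounds the velocity, so no term quadratic in $\dot v$ is uniformly admissible.

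*Nonlocal cost terms.* Suppose a cost term, independent of $T$ and $\mathbf h$, couples all the neurons. Then $-A=MH$ at fixed points with a full matrix $M(\mathbf v)\succeq0$. If the whole of $A$ has spectral radius at most $1/\tau$ on $\mathcal T(t,t_+)$, the choice $T=-tI$ gives $M\preceq M^*$, and (17) follows as before. By (16), $K^*$ meets this whole-circuit constraint. So such couplings cannot improve any mode.

### 3.2 Worst-Case Trajectories

From here on $V$ is bounded. The argument of $p$ in (10) is then bounded, so each neuron obeying (15) moves toward a point of a fixed compact subinterval of $V$. Its trajectory exists for all $s\ge0$. Also $E$ attains its minimum $E_{\min}$, because $\phi'$ diverges at the ends of $V$.

#### 3.2.1 Unimodal Objectives

On $\mathcal T(t,t_+)$ with $t_+<d$, we minimize the worst relative error at a given time $s$:

$$\mathcal R_s(K)=\sup_{T,\,\mathbf h,\,\mathbf v(0)}\frac{E[\mathbf v(s)]-E_{\min}}{E[\mathbf v(0)]-E_{\min}}.\tag{19}$$

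To bound it for $K^*$, put $\mu=d-t_+$ and $\nu=t+t_+$, so that $\mu+\nu=\ell=\kappa\mu$. Fix $\mathbf v$ and let

$$a_i(\xi)=\phi'(v_i+\xi)-\phi'(v_i)-t_+\xi,\qquad\Phi_i(\xi)=w_i\xi-\int_0^\xi a_i.$$

Since $T\preceq t_+I$, we have $E[\mathbf v]-E[\mathbf v+\boldsymbol\xi]\le\sum_i\Phi_i(\xi_i)$. Moreover $a_i'\ge\mu$, and (9) gives $a_i(\delta_i)+\nu\delta_i=w_i$. Hence $\Phi_i''\le-\mu$, $\Phi_i'(\delta_i)=\nu\delta_i$, and $\Phi_i(\delta_i)\le w_i\delta_i-\mu\delta_i^2/2$. It follows that

$$\sup\Phi_i\le\Phi_i(\delta_i)+\frac{\nu^2\delta_i^2}{2\mu}\le w_i\delta_i+\frac{\nu-\mu}{2\mu}\,\ell\delta_i^2\le\max\{1,\kappa/2\}\,w_i\delta_i,$$

where the last step uses (11). Summing gives $E-E_{\min}\le\max\{1,\kappa/2\}\,G$. Since $\tau\dot E=-G$,

$$\mathcal R_s(K^*)\le\exp\big(-\min\{1,2/\kappa\}\,s/\tau\big).\tag{20}$$

Two families of networks show that this cannot be improved. First let $K$ be admissible, take $T=t_+I$, and place the minimum at $(v^\circ,\dots,v^\circ)$. By (14) the linearized decay rate is at most $1/(\kappa\tau)$, and $E-E_{\min}$ is quadratic to leading order. Letting $\mathbf v(0)$ approach the minimum gives $\mathcal R_s(K)\ge e^{-2s/(\kappa\tau)}$.

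Second, let $K$ be uniformly admissible and let $b=\sup V$. Take $T=0$, start all neurons at a fixed $v(0)$, and give them a common input $h\to\infty$. Lemma 1 gives $0\le\tau\dot v\le b-v$, so

$$v(0)\le v(s)\le b-(b-v(0))e^{-s/\tau}.$$

On this compact range the error per neuron is $h(b-v)+o(h)$. Hence $\mathcal R_s(K)\ge e^{-s/\tau}$.

#### 3.2.2 Multimodal Objectives

On $\mathcal T(t,t_+)$ with $t_+>d$, a network may stop at a poor local minimum, so we measure how soon it settles. Define

$$\mathcal S(K)=\sup_{N,\,T,\,\mathbf h,\,\mathbf v(0),\,S}\ \frac{S\,\min_{0\le s\le S}G(\mathbf v(s))}{E[\mathbf v(0)]-E_{\min}}.\tag{21}$$

This is the least constant for which every network reaches $G\le\epsilon$ within time $\mathcal S(K)\,(E[\mathbf v(0)]-E_{\min})/\epsilon$. Integrating $\tau\dot E=-G$ gives $\mathcal S(K^*)\le\tau$.

For the converse, let $K$ be uniformly admissible. We use many uncoupled neurons that fall into a well one after another. Take $T=t_+I$, so that each neuron has the objective $e(x)=\phi(x)-t_+x^2/2-hx$. Since $\phi''(v^\circ)<t_+$, this function has a local maximum for an open interval of inputs $h$. By Sard's theorem we may choose such an $h$ for which all critical points are nondegenerate, and hence finite in number. Let $x_1$ be a global minimizer, let $x_0$ be an adjacent critical point, and put $D=e(x_0)-e(x_1)>0$.

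If the velocity given by $K$ vanishes strictly between $x_0$ and $x_1$, a network started there stalls with $G>0$, and $\mathcal S(K)=\infty$. Otherwise there is a one-neuron solution $x(s)$, $s\in\mathbb R$, running from $x_0$ to $x_1$. Let $\gamma(s)=w\delta$ be its residual. This is continuous and nonnegative, and Lemma 1 gives $\gamma\ge-\tau\,de/ds$. Given $\varepsilon>0$, we can therefore choose $s_0$ with

$$\int_{-s_0}^{s_0}\gamma\ge(1-\varepsilon)\tau D.$$

Now run the neurons along the staggered solutions $v_j(s)=x(s+s_0-j\eta)$, for $j=0,\dots,N-1$. For $0\le s\le S=(N-1)\eta-2s_0$, their phases form a grid of mesh $\eta$ covering $[-s_0,s_0]$. If $\eta$ is small, uniform continuity of $\gamma$ on that interval gives $G(\mathbf v(s))\ge(1-2\varepsilon)\tau D/\eta$ for all these $s$. The initial error is at most $ND$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\mathcal S(K)\ge\tau$.

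We collect the two cases.

**Theorem 2.** Let $V$ be bounded, and let $\mathcal T=\mathcal T(t,t_+)$ be a spectral class.

(a) If $t_+g_0<1$, then for every $s\ge0$ the minimum of $\mathcal R_s$ over uniformly admissible cost terms is

$$\mathcal R_s(K^*)=\exp\big(-\min\{1,2/\kappa\}\,s/\tau\big).$$

If $\kappa\ge2$, this is also the minimum over all admissible cost terms.

(b) If $t_+g_0>1$, the minimum of $\mathcal S$ over uniformly admissible cost terms is $\mathcal S(K^*)=\tau$.

Hopfield/Grossberg dynamics has no guarantee of type (a) for $g=\tanh$. With $T=0$ and $\mathbf h=0$ it gives $u(s)=u(0)e^{-s/\tau_H}$. Since $\phi(1)$ is finite, letting $u(0)\to\infty$ shows that $\mathcal R_s(K_H)=1$ for every $s$ and every $\tau_H$.

### 3.3 Individual Trajectories

Being fastest at each state need not mean being ahead at each time, because a competitor may steer toward states where progress is easier. To allow for this, call an absolutely continuous path $\mathbf x(s)$ a *scheduled motion* if

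$$\tau\dot x_i=\pi_i(s)\,\delta_i(\mathbf x)\quad\text{with measurable }\pi_i(s)\in[0,1].\tag{22}$$

By Lemma 1, every trajectory of a uniformly admissible Lagrangian is a scheduled motion. So is any trajectory obtained by switching among such Lagrangians, or by clamping neurons as in the attention mechanisms of [MM98, Part II]. The schedule may depend on $T$, $\mathbf h$ and the starting point in any way.

Let $\mathbf v(s)$ be the trajectory of $K^*$ from the same starting point $\mathbf v_0$. The two functionalities are

$$\Delta^*(s)=E[\mathbf v_0]-E[\mathbf v(s)],\qquad\Delta(s)=E[\mathbf v_0]-E[\mathbf x(s)].$$

#### 3.3.1 Convex Objectives

Suppose $-tI\preceq T\preceq dI$, so that $E$ is convex. We first show that a scheduled motion must spend functionality in order to travel. By (11) and $\pi_i\ge\pi_i^2$, it satisfies $-\dot E\ge\ell\tau|\dot{\mathbf x}|^2$. For $\mathbf z=\mathbf x(S)$, the Cauchy–Schwarz inequality gives

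$$\ell\tau\,|\mathbf z-\mathbf v_0|^2\le S\,\Delta(S).\tag{23}$$

Next we show that $K^*$ nearly matches any nearby point, using the standard proximal inequality [BT09]. For fixed $\mathbf v$, consider

$$\hat E[\mathbf y]=E[\mathbf y]+\tfrac12(\mathbf y-\mathbf v)^{\mathsf T}(T+tI)(\mathbf y-\mathbf v).$$

Its Hessian is $\operatorname{diag}\psi''(y_i)\succeq\ell I$, and by (10) its minimizer is $\mathbf v+\boldsymbol\delta$. Since $0\preceq T+tI\preceq\ell I$,

$$E[\mathbf v+\boldsymbol\delta]\le\hat E[\mathbf z]-\tfrac\ell2|\mathbf z-\mathbf v-\boldsymbol\delta|^2\le E[\mathbf z]+\ell\,\boldsymbol\delta\cdot(\mathbf z-\mathbf v).$$

Along (10), convexity gives $\tau\dot E\le E[\mathbf v+\boldsymbol\delta]-E[\mathbf v]$. Combining the two inequalities,

$$\tau\dot E+E[\mathbf v]-E[\mathbf z]\le-\frac{\ell\tau}2\frac d{ds}|\mathbf z-\mathbf v|^2.$$

Integrate over $[0,S']$, and use (23) and the monotonicity of $E[\mathbf v(s)]$. The result is

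$$-\tau\Delta^*(S')+S'\big(\Delta(S)-\Delta^*(S')\big)\le\tfrac12S\,\Delta(S).\tag{24}$$

#### 3.3.2 Excitatory Networks

Now suppose $T_{ij}\ge0$ for $i\ne j$, and $w_i\ge0$ for all $i$ at $\mathbf v_0$. The objective may be multimodal. The starting condition holds whenever all outputs are close enough to the lower end of $V$. We use the comparison method for cooperative systems [Smi95].

Formula (10) defines $\delta_i$ on all of $\mathbb R^N$ as a Lipschitz function that is nondecreasing in $v_j$ for $j\ne i$. The velocity $\dot{\mathbf v}$ solves a linear system with matrix (16), whose off-diagonal entries are nonnegative, and $\dot{\mathbf v}(0)\ge0$. So $\dot v_i\ge0$ and $w_i\ge0$ for all time.

Put $m(s)=\max\{0,\max_i(x_i-v_i)\}$. If $m>0$ and $i$ attains the maximum, then $\mathbf x\le\mathbf v+m\mathbf 1$ with equality in coordinate $i$. With $C$ a Lipschitz constant,

$$\tau\dot x_i\le\max\{0,\delta_i(\mathbf v+m\mathbf 1)\}\le\tau\dot v_i+Cm.$$

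Thus $\tau\dot m\le Cm$ almost everywhere, and $m(0)=0$ gives $\mathbf x(s)\le\mathbf v(s)$. Similarly, if $v_{0,i}-x_i=m'>0$ is the largest deficit below $\mathbf v_0$, then

$$\tau\dot x_i\ge\min\{0,\delta_i(\mathbf v_0-m'\mathbf 1)\}\ge-Cm'.$$

Hence $\mathbf x(s)\ge\mathbf v_0$.

To compare objectives, fix $S$ and let $\mathbf y(s)$ be the componentwise maximum of $\mathbf x(S)$ and $\mathbf v(s)$. This path runs from $\mathbf x(S)$ at $s=0$ to $\mathbf v(S)$ at $s=S$. Its coordinate $i$ moves only while $y_i=v_i$, and then it increases. At such times $\mathbf y\ge\mathbf v$ implies $w_i(\mathbf y)\ge w_i(\mathbf v)\ge0$. So $E$ is nonincreasing along the path, and $E[\mathbf v(S)]\le E[\mathbf x(S)]$.

This and (24) prove our last result.

**Theorem 3.** Let $V$ be bounded and let $T\in\mathcal T$. Compare $K^*$ with any scheduled motion on the same network, from the same starting point.

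(a) If $-tI\preceq T\preceq I/g_0$, then for all $S,S'\ge0$,

$$\Delta^*(S')\ge\frac{S'-S/2}{S'+\tau}\,\Delta(S).$$

In particular, $\Delta^*(S+\tau)\ge\frac12\Delta(S)$.

(b) If $T_{ij}\ge0$ for $i\ne j$ and all initial forces are nonnegative, then $\mathbf x(S)\le\mathbf v(S)$ and $\Delta^*(S)\ge\Delta(S)$ for every $S\ge0$.

## 4 Discussion and Conclusions

Under condition (5), the meta-optimization problem of [MM98] has an exact solution that does not depend on the particular network. The subcircuit constraint limits the speed of a neuron at each state, and one Bregman cost term reaches all these limits at once. This is why definiteness of $T$ is unnecessary. For bounded sigmoids the same term solves the two finite-time problems of Theorem 2, and it competes with arbitrary schedules on the networks of Theorem 3.

The results have several limits. They concern first-order neurons, and dynamics with inertia can have better worst-case rates [MJ20]. Classes violating (5) are not treated. Theorem 1(b) and problem (7) are independent of coordinates, but uniform admissibility is not. We do not know the best constant in Theorem 3(a). For multimodal objectives with connections of mixed sign, we compare modes, instantaneous speeds and worst-case settling, but not individual trajectories or the quality of the minima they reach.
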